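# Few Speak for Many: The Doubly Exponential Cost of Sparsifying Rademacher Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum of a Rademacher process measures how well a hypothesis class fits random signs, and it underlies many data-dependent generalization bounds. For Gaussian noise, recent work shows that such a supremum is highly redundant: $\exp(O(\varepsilon^{-2}))$ members of the class, each shifted by a constant, reproduce it up to relative error $\varepsilon$ in any dimension. These results leave open whether any dimension-free bound holds for random signs. This paper settles the question. We prove that $\exp(\exp(O(\varepsilon^{-1}\log(1/\varepsilon))))$ members always suffice, whatever the class and the sample size. We also construct classes that need at least $2^{2^{\varepsilon^{-1/11}}}$ members. The cost of sparsification is therefore doubly exponential for Rademacher noise, although it is singly exponential for Gaussian noise.

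## I. Introduction

Rademacher complexity is a standard measure of the capacity of a hypothesis class [1], [2]. One attaches an independent random sign to each training example and records the largest correlation that a hypothesis achieves with these signs. This maximum ranges over the whole class. The number of hypotheses that attain it for some sign pattern can be exponential in the sample size.

When the signs are replaced by Gaussian variables, almost all of these hypotheses can be discarded. De, Nadimpalli, O'Donnell and Servedio [3] showed that a subset whose size depends only on the accuracy reproduces the supremum as a random variable, provided that each retained member receives an offset. Nadimpalli [4] reduced the size of this subset from doubly exponential to singly exponential. Neither result covers the noise that defines Rademacher complexity. This raises the question: **Can a bounded number of hypotheses stand in for an entire class under random signs, and how many are needed?**

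**Motivation.** The question does not reduce to the Gaussian case. For the standard basis of $\mathbb R^n$, the expected Gaussian supremum is about $\sqrt{2\log n}$, while the Rademacher supremum is at most $1$. This set has no small Euclidean cover, so clustering nearby hypotheses does not help. Its redundancy has a different source: a sign cannot exceed $1$, so many hypotheses tie for the maximum. Ties explain both of our results. They allow a few hypotheses to replace many others. They also allow a small fluctuation at one scale to cause a larger one at the next, and this makes sparsification expensive.

**Contributions.**

- We prove that every Rademacher process has a sparsifier whose size depends only on the accuracy. To our knowledge, no such bound was previously known.
- We prove a doubly exponential lower bound, which holds for every choice of offsets. In particular, the Gaussian theorem of [4] is false for random signs.
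- We deduce the corresponding statements for the empirical Rademacher complexity of arbitrary hypothesis classes.

## II. Related Work

The closest results concern Gaussian processes. The work [3] introduced the sparsification problem, proved a bound of $2^{2^{O(1/\varepsilon)}}$, and applied it to learning and testing intersections of halfspaces. The work [4] obtained the optimal bound $\exp(O(\varepsilon^{-2}))$, which [5] used to approximate convex sets by polytopes. From [3] we borrow the idea of choosing a good scale of a chaining decomposition by the pigeonhole principle. For signs, the required decomposition is the theorem of Bednorz and Latała [6]. That theorem determines the expected supremum up to a constant factor, but it does not approximate the supremum as a random variable.

Additionally, sparsification on the Boolean cube is known for special families. Bounded-width DNF formulas can be approximated with a bounded number of terms [7], [8]. Fractionally subadditive (XOS) functions, which are maxima of nonnegative linear functions, are close to juntas [9]. These results do not cover general Rademacher processes, whose index vectors can have unbounded $\ell_1$ norm relative to the expected supremum. Our treatment of large coordinates follows the use of sunflowers in [7]. It relies on spread families [10] and on the greedy spread decomposition of [11].

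Finally, our hard instance is assembled from tribes [12] and Talagrand's random monotone formulas [13]. One step of its analysis is an encoding argument of the kind used in [8]. The new ingredient is a recursion that doubles the logarithm of the number of ties at each level.

## III. Theoretical Framework

This section defines the problem and states the results. All proofs are in the appendix.

### A. Preliminaries

Let $X$ be uniform on $\{-1,1\}^n$, and let $\mu$ denote its law. The letters $C$ and $c$ without subscripts denote positive absolute constants that may change between occurrences.

**Definition 1** (Rademacher supremum). For a nonempty bounded set $T\subset\mathbb R^n$, let
$$g_T(x):=\sup_{t\in T}\langle t,x\rangle,\qquad b(T):=\mathbb E\,g_T(X).$$

**Definition 2** (Sparsifier). For a finite nonempty $S\subseteq T$ and real offsets $\mathbf c=(c_t)_{t\in S}$, let
$$g_{S,\mathbf c}(x):=\max_{t\in S}\big(\langle t,x\rangle+c_t\big).$$
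The pair $(S,\mathbf c)$ is an *$\varepsilon$-sparsifier* of $T$ if
$$\mathbb E\,|g_T(X)-g_{S,\mathbf c}(X)|\le\varepsilon\, b(T).$$
Let $N(\varepsilon)$ be the supremum, over all $n$ and $T$, of the smallest possible $|S|$.

This is the definition of [3], with signs in place of Gaussians. Besides the inequalities of Hoeffding and Khintchine, we use two published results.

**Fact 1** (Bednorz–Latała theorem [6], combined with the majorizing measure theorem [14]). There is an absolute integer $L\ge1$ with the following property. For every finite $T\subset\mathbb R^n$, there are nonempty sets $A_j\subset\mathbb R^n$ with $|A_j|\le 2^{2^j}$ and decompositions $t=t'+t''$ such that
$$\|t'\|_1+\sum_{j\ge0}2^{j/2}\operatorname{dist}_2(t'',A_j)\le L\,b(T)\qquad\text{for all }t\in T.$$

**Fact 2** (Convex concentration [15]). If $F:\mathbb R^n\to\mathbb R$ is convex and $\sigma$-Lipschitz in the Euclidean norm, then for all $a\in\mathbb R$ and $u>0$,
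$$\Pr[F(X)\le a]\cdot\Pr[F(X)\ge a+u]\le\exp\big(-u^2/(16\sigma^2)\big).$$

### B. Rademacher Sparsification

We first show that $N(\varepsilon)$ is finite.

**Theorem 1** (Dimension-free sparsification). *For every $\varepsilon\in(0,1/2]$,*
$$N(\varepsilon)\le\exp\Big(\exp\big(C\varepsilon^{-1}\log(1/\varepsilon)\big)\Big).$$

**Remark 1.** No regularity or symmetry of $T$ is assumed. Taking $T$ to be the dual unit ball of a norm shows that $\|X\|$ is, up to mean error $\varepsilon\,\mathbb E\|X\|$, a function of $O_\varepsilon(1)$ linear measurements of $X$.

The Gaussian case suggests that one of the two exponentials should be removable. The next theorem shows that it is not.

**Theorem 2** (Doubly exponential lower bound). *For every sufficiently small $\varepsilon>0$, there are $n$ and a finite set $T\subset[0,1]^n$ such that every $\varepsilon$-sparsifier of $T$ has*
$$|S|\ge 2^{2^{\varepsilon^{-1/11}}}.$$

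**Remark 2.** Together, the theorems give $\log\log N(\varepsilon)=\varepsilon^{-\Theta(1)}$. The corresponding Gaussian quantity is $\Theta(\log(1/\varepsilon))$. We do not determine the exponent, which lies between $1/11$ and $1$.

**Corollary 1** (Redundancy of hypothesis classes). *Let $\mathcal F$ be a uniformly bounded class of real functions, and let $\widehat{\mathfrak R}$ be its empirical Rademacher complexity on a sample $z_1,\dots,z_n$. There are functions $f_j\in\mathcal F$ and offsets $c_j$, no more numerous than the bound of Theorem 1, such that*
$$\mathbb E\,\Big|\sup_{f\in\mathcal F}\frac1n\sum_{i}X_if(z_i)-\max_{j}\Big(\frac1n\sum_iX_if_j(z_i)+c_j\Big)\Big|\le\varepsilon\,\widehat{\mathfrak R}.$$
*For small $\varepsilon$, some $[0,1]$-valued classes require $2^{2^{\varepsilon^{-1/11}}}$ functions.*

## IV. Methods

This section outlines the constructions behind the two theorems.

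### A. Spread-Based Hypothesis Selection

We pass through an intermediate function $\ell$, which is a maximum of boundedly many affine functions with slopes not necessarily in $T$:
$$|g_T-g_{S,\mathbf c}|\le\underbrace{|g_T-\ell|}_{\text{structure gap}}+\underbrace{|\ell-g_{S,\mathbf c}|}_{\text{sampling gap}}.$$

- **(Separating the scales):** Each vector is split into a sparse heavy part, a center from a small set, a part of small $\ell_2$ norm, and a part of small $\ell_1$ norm.
- **(Grouping the maximizers):** The heavy parts can still take unboundedly many values. We group the sign patterns so that the heavy parts of their maximizers share a core and are spread outside it. Each group contributes one affine function to $\ell$.
- **(Sampling representatives):** We sample maximizers from each group. A fresh sign pattern almost always agrees with one of them on all heavy coordinates outside the core. The offset restores the contribution of the part with small $\ell_2$ norm.

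### B. Tie Amplification

The hard instance is a tree whose root-to-leaf paths are the hypotheses. Each step of a path asks for a set of signs to equal $+1$. The true supremum never exceeds the score of a perfectly matched path, and we show that a small sparsifier overshoots this score.

At each node there are two possibilities. If the best retained child usually has many mismatches, repairing a few of them produces an overshoot at a small cost in probability. Otherwise, the sparsifier has retained many children. In that case, an event of probability about $2^{-R}$ makes about $2^{2R}$ of them tie, and one of the tied children overshoots. Thus $R$ nearly doubles at each level, while the expected supremum grows only polynomially with the depth.

## V. Conclusion

This paper shows that Rademacher processes admit dimension-free sparsifiers, and that their worst-case size is doubly exponential in a power of $1/\varepsilon$. This separates random signs from Gaussian noise. Two questions remain. The first is the exact exponent in Remark 2. The second is whether a singly exponential bound holds when the slopes may lie outside $T$, a setting to which Theorem 2 does not apply.

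## Appendix: Proofs of the Theorems

Notation introduced in a subsection is local to it.

### A. Proof of Theorem 1

If $b(T)=0$, then $T$ is a single point and there is nothing to prove. Otherwise, translate and scale so that $0\in T$ and $b(T)=1$. It suffices to achieve error $C\varepsilon$ for all sufficiently small $\varepsilon$.

The cube is finite, so we may replace $T$ by a finite subset containing $0$ while changing $g:=g_T$ by at most $\varepsilon$ everywhere. Then $g\ge0$ and $\mathbb Eg\le1$. Khintchine's inequality gives $\|t\|_2\le4$ for all $t\in T$. Since $\Pr[g\le2]\ge1/2$, Fact 2 gives $\mathbb Eg^2\le C$.

Let $K=\lceil L/\varepsilon\rceil$, and let $Q$ be the least power of two with $Q\ge\varepsilon^{-3}$. Put $p_k=Q^{2k}$ and $R_k=Qp_k$.

**Lemma 1** (Scale separation). *There is a partition $T=T_1\cup\dots\cup T_K$ with the following property. Write $R=R_k$ and $q=Lp_k$. Every $t\in T_k$ has a decomposition $t=h+z+f+\rho$ in which:*

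1. *$\|h\|_1\le L$, and $h$ has at most $q$ nonzero entries, all multiples of $\varepsilon/q$;*
2. *$z$ belongs to a set of at most $e^R$ vectors that depends only on $T$ and $k$;*
3. *$\|f\|_2\le\sigma:=2\varepsilon/\sqrt R$ and $\|\rho\|_1\le2\varepsilon$.*

*Proof.* Apply Fact 1 and let $j_k=\log_2R_k$. For each $t$, the $K$ numbers
$$\sum_{i:\ 1/p_{k+1}<|t'_i|\le1/p_k}|t'_i|+\sqrt{R_k}\,\operatorname{dist}_2(t'',A_{j_k}),\qquad 1\le k\le K,$$
sum to at most $L$. Assign $t$ to an index $k$ whose number is at most $\varepsilon$.

At most $q$ entries of $t'$ exceed $1/p_k$ in absolute value. Round them toward zero to multiples of $\varepsilon/q$ to obtain $h$. Let $\rho$ consist of the rounding errors and the entries in the displayed range. Then $\|\rho\|_1\le2\varepsilon$.

The remaining entries of $t'$ have squared Euclidean norm at most $L/p_{k+1}=L/(QR)\le\varepsilon^2/R$. Let $z$ be a nearest point of $A_{j_k}$ to $t''$, and let $f$ be the sum of $t''-z$ and these remaining entries. Then $\|f\|_2\le\sigma$. ∎

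Fix $k$ with $T_k\neq\emptyset$, and write $g_k=g_{T_k}$. Set
$$J=R^2,\qquad V=2Lq/\varepsilon,\qquad\kappa=400JVq.$$
An entry of $h$ takes at most $V$ nonzero values. We have $\log\kappa=O(\varepsilon^{-1}\log(1/\varepsilon))$, whereas $R/q\ge\varepsilon^{-3}/L$. Hence
$$(2J)^q\le\kappa^q\le e^R.\tag{1}$$

For each $x$, fix a maximizer $t_x=h_x+z_x+f_x+\rho_x$ of $\langle t,x\rangle$ over $T_k$. Let $a_x$ be the largest multiple of $\varepsilon$ not exceeding $\|h_x\|_1+\langle f_x,x\rangle$. We identify a sparse vector with its set of pairs (coordinate, nonzero value).

**Lemma 2** (Spread decomposition). *There are disjoint subsets $\Gamma$ of the cube, called groups, each of measure at least $e^{-4R}$, that cover all but $\varepsilon^4+e^{-R}$ of the cube. On each group:*

1. *$z_x=z$ and $a_x=a$ are constant, and $|\langle f_x,x\rangle|\le R$;*
2. *all $h_x$ contain a common core $D$;*
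3. *the petals $P_x:=\operatorname{supp}h_x\setminus\operatorname{supp}D$ satisfy*
$$\Pr_{x\sim\Gamma}[I\subseteq P_x]\le(V/\kappa)^{|I|}\qquad\text{for all }I\subseteq[n].\tag{2}$$

*Proof.* Every center that occurs satisfies $\|z\|_2\le L+5$. There are at most $e^R$ centers, so $\mathbb E\max_z|\langle z,X\rangle|\le C\sqrt R$. Also $|g_k(x)|\le g(x)+|\langle t,x\rangle|$ for any fixed $t\in T_k$. Therefore
$$\mathbb E\big(|a_X|+|\langle f_X,X\rangle|\big)\le C\sqrt R.$$
Discard the points where this sum exceeds $R$. Since $R\ge\varepsilon^{-9}$, their measure is at most $\varepsilon^4$. Partition the remaining points by the value of $(z_x,a_x)$. This gives at most $e^{2R}$ cells.

In each cell, repeat the following step while the unassigned set $E$ has measure at least $e^{-3R}$. Choose $D$, maximal under inclusion, such that $\Gamma=\{x\in E:h_x\supseteq D\}$ satisfies $\mu(\Gamma)\ge\kappa^{-|D|}\mu(E)$. The empty set qualifies, so such a $D$ exists. Declare $\Gamma$ a group and remove it from $E$.

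By (1), $\mu(\Gamma)\ge e^{-4R}$. By maximality, any set $Z$ of pairs disjoint from $D$ is contained in $h_x$ for at most a $\kappa^{-|Z|}$ fraction of $\Gamma$. Summing over the at most $V^{|I|}$ assignments of values to $I$ gives (2). The points left unassigned have total measure at most $e^{2R}e^{-3R}$. ∎

For a group $\Gamma$, define the affine function
$$\ell_\Gamma(y)=\langle D,y\rangle-\|D\|_1+\langle z,y\rangle+a.$$
Say that $y$ *matches* $x\in\Gamma$ if $y_i=\operatorname{sign}(h_{x,i})$ for every $i\in P_x$. We always have $\langle h_x,y\rangle-\|h_x\|_1\le\langle D,y\rangle-\|D\|_1$, with equality when $y$ matches $x$. Consequently, for $x\in\Gamma$,
$$\langle t_x,y\rangle+a-\|h_x\|_1\le\ell_\Gamma(y)+\langle f_x,y\rangle+2\varepsilon\qquad\text{for all }y,\tag{3}$$
$$\langle t_x,y\rangle+a-\|h_x\|_1\ge\ell_\Gamma(y)+\langle f_x,y\rangle-2\varepsilon\qquad\text{if }y\text{ matches }x.\tag{4}$$
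Taking $y=x$ in (3) gives
$$g_k(x)\le\ell_\Gamma(x)+3\varepsilon\qquad\text{for }x\in\Gamma.\tag{5}$$
The next lemma gives the reverse inequality on almost the whole cube.

**Lemma 3** (Structure gap). *Fix a group $\Gamma$, and let $Y$ be uniform on the cube. With probability at least $1-e^{-9R}$, both of the following hold:*

1. *$g_k(Y)\ge\ell_\Gamma(Y)-39\varepsilon$;*
2. *$Y$ matches at least an $e^{-R}/4$ fraction of $\Gamma$.*

*Proof.* Assign each coordinate independently and uniformly to one of $J$ blocks, and consider one block $W$. Call $x\in\Gamma$ *usable* if $P_x\subseteq W$, $Y$ matches $x$, and
$$\sum_{i\in W}f_{x,i}(Y_i-x_i)\ge-5\varepsilon.\tag{6}$$
The block *succeeds* if at least an $e^{-R}/4$ fraction of $\Gamma$ is usable. Success depends only on $W$ and $Y_W$.

*A block usually succeeds.* Let
$$U=\mathbb E_{x\sim\Gamma}\Big[(2J)^{|P_x|}\,\mathbf 1\{P_x\subseteq W,\ Y\text{ matches }x\}\Big].$$
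Over the choice of $(W,Y)$ we have $\mathbb EU=1$. By (2),
$$\mathbb EU^2\le\mathbb E_{x,x'\sim\Gamma}(2J)^{|P_x\cap P_{x'}|}\le\mathbb E_{x\sim\Gamma}\sum_{I\subseteq P_x}\Big(\frac{2JV}{\kappa}\Big)^{|I|}\le\Big(1+\frac1{200q}\Big)^q.$$
Chebyshev's inequality gives $\Pr[U<1/2]\le0.03$.

For fixed $x$, the left side of (6) is a sum of independent variables with ranges of length $2|f_{x,i}|$. Its mean is $-\langle f_x,x\rangle/J\ge-\varepsilon$. By Hoeffding's inequality, (6) fails with probability at most $\exp(-(4\varepsilon)^2/(2\sigma^2))=e^{-2R}$.

By (1), the contribution to $U$ from points violating (6) thus has mean at most $e^{-R}$. It exceeds $1/4$ with probability at most $0.02$. So with probability at least $0.95$, usable points contribute at least $1/4$ to $U$. By (1), the block then succeeds.

*Some block succeeds.* By Markov's inequality and averaging, we can fix a partition in which at least $J/2$ blocks each succeed with probability at least $1/2$ over $Y$. The blocks are disjoint, so these events are independent. With probability at least $1-2^{-J/2}$, some block succeeds, and this implies the second assertion.

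*Success implies the first assertion.* Fix a block $W$, and condition on a value of $Y_W$ for which it succeeds. On the remaining coordinates, define
$$F(y')=\max_{x\text{ usable}}\big(\|h_x\|_1+\langle f_x,(Y_W,y')\rangle\big).$$
This function is convex and $\sigma$-Lipschitz. By (6), $F(x_{W^c})\ge a-5\varepsilon$ for every usable $x$. The usable points have measure at least $e^{-5R}/4\ge e^{-6R}$, and therefore so does their projection onto the coordinates outside $W$. Fact 2 with $u=32\varepsilon$ yields
$$\Pr[F(Y_{W^c})\le a-37\varepsilon]\le e^{6R}e^{-16R}.$$
Outside this event, (4) gives $g_k(Y)\ge\ell_\Gamma(Y)-39\varepsilon$. A union bound over the blocks shows that the total failure probability is at most $2^{-J/2}+Je^{-10R}\le e^{-9R}$. ∎

We now select the hypotheses. From each of the at most $e^{4R}$ groups, draw $\lceil e^{2R}\rceil$ independent uniform points $x$. Retain each $t_x$ with offset $a-\|h_x\|_1$. Let $\tilde g_k$ be the maximum of these at most $e^{7R}$ affine functions, and let $\ell=\max_\Gamma\ell_\Gamma$. Consider four events, over the choice of $Y$ and of the draws.

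- $Y$ belongs to a group. This fails with probability at most $\varepsilon^4+e^{-R}$.
- The conclusions of Lemma 3 hold for all groups. This fails with probability at most $e^{-5R}$.
- In every group, $Y$ matches a drawn point. Given the previous event, this fails with probability at most $e^{4R}\exp(-e^R/4)$.
- Every drawn point has $|\langle f_x,Y\rangle|\le8\varepsilon$. By Hoeffding's inequality, this fails with probability at most $2e^{7R}e^{-8R}$.

When all four hold, (5) and Lemma 3 give $|g_k(Y)-\ell(Y)|\le39\varepsilon$. Inequalities (3) and (4) give $|\ell(Y)-\tilde g_k(Y)|\le10\varepsilon$. We can therefore fix the draws so that
$$\Pr\big[|g_k(Y)-\tilde g_k(Y)|>49\varepsilon\big]\le2\varepsilon^4.$$

Let $S$ consist of the retained vectors for all $k$, together with the vector $0$ with offset $0$. If a vector occurs more than once, keep its largest offset. Then $\tilde g:=g_{S,\mathbf c}$ satisfies
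$$\Pr\big[|g-\tilde g|>49\varepsilon\big]\le2K\varepsilon^4\le\varepsilon^2.$$

It remains to control the exceptional event. For $t\in S$, the events $\{\langle t,Y\rangle\ge0\}$, $\{g\le4\}$ and $\{\tilde g\le g+49\varepsilon\}$ have probabilities at least $1/2$, $3/4$ and $1-\varepsilon^2$. They therefore intersect, which forces $c_t\le5$. Thus $0\le\tilde g\le g+5$ everywhere, and the Cauchy–Schwarz inequality gives
$$\mathbb E|g-\tilde g|\le49\varepsilon+\varepsilon\sqrt{\mathbb E(g+5)^2}\le C\varepsilon.$$
Finally, $|S|\le1+Ke^{7R_K}$, where $R_K=Q^{2K+1}=\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$. ∎

### B. Proof of Theorem 2

**Parameters.** Let $K=\lfloor\varepsilon^{-1/11}\rfloor$, which is large, and let $\lambda=\lceil7\log_2K\rceil$. For $1\le k\le K+1$, put
$$d_k=2^k,\qquad s_k=\lambda2^k,\qquad m_k=6000K^3s_k,$$
$$r_k=ks_k,\qquad R_k=11K(K+2-k)s_k.$$
Put also $M=R_1+2$, $m_0=M^2$ and $d_0=1$. Note that $M$ is even.

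**The tree.** A *tribe* is a set of coordinates. We identify an assignment of signs to a tribe with its set of $+1$ coordinates, and call the size of that set its *weight*. A *term* is a subset containing half of the coordinates of a tribe. Its *violations* are its coordinates with sign $-1$.

The tree has internal nodes at levels $0,\dots,K$ and leaves at level $K+1$. Every internal node owns one or more tribes, and all tribes in the tree are disjoint. The children of a node are indexed by terms in its tribes.

The root owns one tribe of size $m_0$, and has a child for every term in that tribe.

For $1\le k\le K$, write $m=m_k$ and $w_0=2m/3$. Choose a family $\mathcal C_k$ of at most $\big\lceil\binom m{m/2}\big/\binom{w_0}{m/2}\big\rceil$ subsets of $[m]$, each of size $m/2$, such that at least half of the $w_0$-subsets of $[m]$ contain a member. Such a family exists, because this many independent uniform choices cover any given $w_0$-subset with probability at least $1-1/e$. A node at level $k$ owns
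$$B=\Big\lceil m2^m\Big/\binom m{w_0}\Big\rceil$$
tribes of size $m$. It has one child for each tribe and each term in that tribe's copy of $\mathcal C_k$.

A leaf reached through the terms $C_0,\dots,C_K$ defines the vector $t=\sum_kd_k^{-1}\mathbf 1_{C_k}$. Let $T$ be the set of these vectors. They are distinct, and they all have $\ell_1$ norm
$$H=m_0/2+3000K^4\lambda.$$
If $C_k$ has $v_k$ violations under $x$, then $\langle t,x\rangle=H-2\sum_kv_k/d_k$. In particular, $g_T\le H$ and $b(T)\le H$.

**The values of the nodes.** Fix any $S\subseteq T$ with $|S|<2^{R_{K+1}}$, and any offsets. Give a leaf $t$ the value $\psi_t=c_t/2$ if $t\in S$, and $\psi_t=-\infty$ otherwise. For a node $\nu$ at level $k\le K$, set
$$\psi_\nu=\max_{\text{children }\chi}\big(\psi_\chi-\operatorname{viol}(\chi)/d_k\big),$$
where $\operatorname{viol}(\chi)$ counts the violations of the term indexing $\chi$. Then $g_{S,\mathbf c}=H+2\psi_{\rm root}$.

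The values of the children of $\nu$ are independent of each other and of the signs owned by $\nu$. The *winner* at $\nu$ is the first maximizing child in a fixed order.

**Lemma 4** (Repair). *For a node $\nu$ at level $k\in\{0,\dots,K\}$ and any $v\in\mathbb R$,*
$$\Pr[\psi_\nu\ge v\text{ and the winner has at least }d_k\text{ violations}]\le\binom{m_k/2}{d_k}\Pr[\psi_\nu\ge v+1].$$

*Proof.* Flip the first $d_k$ violations of the winner. Its score rises by exactly $1$, and every other child's score rises by at most $1$. Hence the winner is unchanged. The original assignment can be recovered from the new one by naming $d_k$ coordinates of the winning term. ∎

For the next two lemmas, fix $1\le k\le K$ and drop the subscript $k$. The parameters of the next level are
$$r':=r_{k+1}=2r+2s,\qquad R':=R_{k+1}=2R-22Ks.$$
Let $V=\sum_{i\le d}\binom mi\le(em/d)^d$. Since $m/d=6000K^3\lambda$, for large $K$ we have
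$$64\,m\,2^dV\le\big(700(m/d)^2\big)^d\le K^{7d}\le2^s.\tag{7}$$
Call a child *close* if it has fewer than $d$ violations. Let $\pi(w)=B\binom mw2^{-m}$ be the expected number of the node's tribes that have weight $w$. Then $m\le\pi(w_0)\le2m$.

**Lemma 5** (Layer estimates).

1. *For every integer $j$, $\pi(w_0+j)\le2m2^{-j}$.*
2. *For every integer $j$, the expected number of close children in tribes of weight at most $w_0+j$ is at most $2^{j+s}/8$.*
3. *For integers $0\le i\le j\le R$,*
$$\pi(w_0+j)\ge m2^{-j-Ks},\qquad\binom{w_0+i}{m/2}\Big/\binom{w_0+j}{m/2}\le2^{-2(j-i)+Ks}.$$

*Proof.* The ratio $\pi(w+1)/\pi(w)=(m-w)/(w+1)$ is at most $1/2$ for $w\ge w_0$, and at least $1/2$ for $w<w_0$. This proves part 1.

For part 2, let $\varphi(w)$ be the expected number of children with no violations in tribes of weight $w$. Then
$$\varphi(w)=B|\mathcal C_k|\binom{m/2}{w-m/2}2^{-m}=\pi(w)\,|\mathcal C_k|\binom w{m/2}\Big/\binom m{m/2},$$
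so $\varphi(w_0)\le4m$. On the support of $\varphi$, the ratio $\varphi(w+1)/\varphi(w)=(m-w)/(w+1-m/2)$ is at most $2$ for $w\ge w_0$ and at least $2$ for $w<w_0$. Hence $\varphi(w_0+j)\le4m2^j$ for all $j$.

For a fixed close child, flipping all its violations is an at most $V$-to-one map that raises the weight by less than $d$. The expectation in part 2 is therefore at most $V\sum_{i\le j+d}4m2^i=8mV2^{j+d}$. Now apply (7).

For part 3, note that $R\le22K^2s$. This gives $j/m\le1/12$ and $e^{6j^2/m}\le2^{Ks}$. For $w_0\le w<w_0+j$,
$$\frac{\pi(w+1)}{\pi(w)}\ge\frac{m/3-j}{2m/3+j}\ge\tfrac12e^{-6j/m},$$
$$\binom w{m/2}\Big/\binom{w+1}{m/2}\le\frac{m/6+j}{2m/3}\le\tfrac14e^{6j/m}.$$
Multiplying these inequalities over $w$ proves both bounds. ∎

**Lemma 6** (Tie amplification). *For every node $\nu$ at level $k\in\{1,\dots,K\}$ and every $v\in\mathbb R$,*
$$\Pr[\psi_\nu\ge v]\ge2^{-r_k}\quad\Longrightarrow\quad\Pr[\psi_\nu\ge v+1]\ge2^{-R_k}.$$

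*Proof.* We use downward induction on $k$.

Suppose first that, with probability at least $2^{-r}/2$, we have $\psi_\nu\ge v$ and the winner is not close. Lemma 4 and (7) then give $\Pr[\psi_\nu\ge v+1]\ge2^{-r-s}\ge2^{-R}$.

Otherwise, with probability at least $2^{-r}/2$, some close child $\chi$ has $\psi_\chi\ge v$. Call a child, and its term, *good* if $\Pr[\psi_\chi\ge v]\ge2^{-r'}$. This property is not random.

*Step 1: a good child is often close.* By Lemma 5 and (7), each of the following events has probability at most $2^{-r}/8$.

- Some tribe has weight greater than $w_0+r+s$.
- Some close child lies in a tribe of weight at most $w_0-r-s$.
- Some close child $\chi$ that is not good lies in a tribe of weight at most $w_0+r+s$ and has $\psi_\chi\ge v$.

For the third event, independence gives the bound $2^{-r'}\cdot2^{r+2s}/8=2^{-r}/8$. Hence, with probability at least $2^{-r}/8$, a good close child lies in a tribe whose weight is in $(w_0-r-s,\ w_0+r+s]$.

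*Step 2: good terms cover part of a layer.* Let $w_1=w_0+r+2s$. For each tribe, consider the fraction of its $w_1$-subsets that contain a good term. Let $\bar p$ be the average of these fractions over the $B$ tribes.

Take an assignment to one tribe of the kind found in Step 1, and flip the violations of its first good close child. This map is at most $V$-to-one. The resulting assignment contains a good term and has weight in $(w_0-r-s,\ w_1]$. The fraction of $w$-subsets containing a good term is nondecreasing in $w$. Summing over the tribes therefore gives
$$\frac{2^{-r}}{8V}\le\bar p\sum_{w>w_0-r-s}\pi(w)\le\bar p\cdot2m2^{r+s}.$$
By (7), $\bar p\ge2\cdot2^{-2r-2s}$.

*Step 3: in a higher layer, many good terms tie.* Let $j=R-2r-(K+2)s$ and $w_2=w_0+j$. Since $R\ge22Ks$ and $r\le Ks$, we have $r+2s\le j\le R$. Call a $w_2$-subset of a tribe *rich* if it contains at least $2^{R'}$ good terms. Let $\bar q$ be the fraction of $w_2$-subsets that are rich, averaged over the tribes.

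Choose a uniform $w_2$-subset of a tribe, and then a uniform $w_1$-subset of it. A term contained in the former is contained in the latter with probability $\theta=\binom{w_1}{m/2}\big/\binom{w_2}{m/2}$. Thus $\bar p\le\bar q+2^{R'}\theta$. By Lemma 5,
$$\log_2\big(2^{R'}\theta\big)\le R'-2(j-r-2s)+Ks=6r+8s-19Ks\le-2r-2s.$$
Hence $\bar q\ge2^{-2r-2s}$. The expected number of tribes with a rich assignment is
$$\pi(w_2)\,\bar q\ge m2^{-j-Ks-2r-2s}=m2^{-R}\ge4\cdot2^{-R}.$$
The tribes are independent, so some tribe has a rich assignment with probability at least $1-\exp(-4\cdot2^{-R})\ge2\cdot2^{-R}$.

*Step 4: a tied child overshoots.* If $k=K$, the children are leaves, and every good leaf belongs to $S$. Step 3 would then give $|S|\ge2^{R_{K+1}}$, contrary to our assumption. So only the first case occurs at level $K$, which starts the induction.

If $k<K$, the induction hypothesis shows that every good child has $\psi_\chi\ge v+1$ with probability at least $2^{-R'}$. Condition on an assignment to the node's tribes in which some tribe is rich. At least $2^{R'}$ good children then have no violations, and their values are independent. With conditional probability at least $1-1/e\ge1/2$, one of them has value at least $v+1$. Therefore $\Pr[\psi_\nu\ge v+1]\ge2^{-R}$. ∎

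**The root.** Let $\delta=1/(25M^3)$, and suppose for contradiction that
$$\Pr\big[|g_T-g_{S,\mathbf c}|\ge1\big]\le\delta.\tag{8}$$
Since $g_T\le H$, this implies
$$\Pr[\psi_{\rm root}\ge1/2]\le\delta.\tag{9}$$

Let $\mathcal B$ be the event that the root's tribe has weight exactly $m_0/2$. Its probability $\beta$ is at least $1/(2M)$. Given $\mathcal B$, exactly one child of the root has no violations, and that child is uniformly distributed.

At a node of level $k\ge1$, the expected number of tribes containing a term of $\mathcal C_k$ is at least $m_k/2$. So the node has a child with no violations except with probability at most $e^{-m_k/2}$. Descending through such children shows that $\Pr[g_T=H\mid\mathcal B]\ge0.99$. By (8),
$$\Pr[\mathcal B\text{ and }\psi_{\rm root}\ge-1/2]\ge0.99\beta-\delta.$$

By Lemma 4 and (9), the probability that $\psi_{\rm root}\ge-1/2$ and the winner has a violation is at most $m_0\delta/2$. Therefore the average of $\Pr[\psi_\chi\ge-1/2]$ over the children $\chi$ of the root is at least $0.99-m_0\delta/\beta\ge0.9$.

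It follows that at least half of these children satisfy $\Pr[\psi_\chi\ge-1/2]\ge1/2\ge2^{-r_1}$. Call them *strong*. By Lemma 6, each strong child has $\Pr[\psi_\chi\ge1/2]\ge2^{-R_1}$.

By the central limit theorem, for large $K$ the root's tribe has weight at least $m_0/2+M$ with probability at least $1/50$. Condition on any such weight $w$. The number of children with no violations is then $\binom w{m_0/2}\ge2^M$. By symmetry, the fraction of them that are strong has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$.

In that case, at least $2^{M-2}=2^{R_1}$ strong children have no violations. With probability at least $1/2$, one of them has value at least $1/2$. Thus $\Pr[\psi_{\rm root}\ge1/2]\ge1/300$, which contradicts (9).

Hence (8) is false, and $\mathbb E|g_T-g_{S,\mathbf c}|>\delta$. Since $M=O(K^2\log K)$ and $H=O(K^4\log^2K)$, for large $K$ we get
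$$\frac{\mathbb E|g_T-g_{S,\mathbf c}|}{b(T)}>\frac\delta H\ge\frac c{K^{10}\log^5K}\ge K^{-11}\ge\varepsilon.$$
Every $\varepsilon$-sparsifier of $T$ therefore has
$$|S|\ge2^{R_{K+1}}\ge2^{2^{K+1}}\ge2^{2^{\varepsilon^{-1/11}}}.\qquad∎$$

### C. Proof of Corollary 1

Apply Theorem 1 to $T=\{(f(z_1),\dots,f(z_n))/n:f\in\mathcal F\}$. For the lower bound, regard the vectors of Theorem 2 as functions on $n$ distinct sample points. Definition 2 is invariant under scaling. ∎

## References

[1] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *Journal of Machine Learning Research*, vol. 3, 2002.

[2] V. Koltchinskii, "Rademacher penalties and structural risk minimization," *IEEE Transactions on Information Theory*, vol. 47, 2001.

[3] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio, "Sparsifying suprema of Gaussian processes," arXiv:2411.14664, 2024.

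[4] S. Nadimpalli, "Optimal sparsification of Gaussian processes," arXiv:2606.19763, 2026.

[5] Y. Gorodzha, S. Hoehner, and G. Kur, "Approximating the Euclidean ball by polytopes: Surprising rates in high dimensions," arXiv:2610.34651, 2026.

[6] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Annals of Mathematics*, vol. 180, 2014.

[7] P. Gopalan, R. Meka, and O. Reingold, "DNF sparsification and a faster deterministic counting algorithm," *Computational Complexity*, vol. 22, 2013.

[8] S. Lovett, K. Wu, and J. Zhang, "Decision list compression by mild random restrictions," *Journal of the ACM*, vol. 68, 2021.

[9] V. Feldman and J. Vondrák, "Optimal bounds on approximation of submodular and XOS functions by juntas," *SIAM Journal on Computing*, vol. 45, 2016.

[10] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, vol. 194, 2021.

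[11] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Advances in Mathematics*, vol. 445, 2024.

[12] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in *Proceedings of FOCS*, 1985.

[13] M. Talagrand, "How much are increasing sets positively correlated?," *Combinatorica*, vol. 16, 1996.

[14] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[15] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, vol. 81, 1995.
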